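\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\bZ}{\overline{Z}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
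\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[A coupling proof for the Zvonkin-transformed EM scheme]
{Approximation of the ergodic measure by the Zvonkin-transformed Euler-Maruyama scheme: a short coupling proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Euler-Maruyama scheme; Singular drift; Zvonkin's transform; Coupling; Invariant measure; Wasserstein-1 distance}

\begin{abstract}
Consider the stochastic differential equation on $\R^d$
\[
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t,
\]
with $b_1$ bounded and measurable, $b_2$ Lipschitz and dissipative, and $\sigma$ Lipschitz, bounded and uniformly elliptic. Jin, Wang, Xu and Zhang approximate its ergodic measure by running the Euler-Maruyama scheme after a Zvonkin transform. We give a short proof of their main theorem, in a slightly stronger form. For small step sizes $\eta$, the Wasserstein-1 error is $O(\eta^{\gamma/2})$ for every $\gamma\in(0,1)$, with no integrability condition on $b_1$. If $b_1$ is also H\"older continuous, the error is $O(\eta^{1/2})$, with no logarithmic factor.

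We couple the scheme with the diffusion and apply It\^o's formula to one explicit function. This bounds the bias and the number of steps together. No Poisson equation or Harris-type theorem is needed, and elliptic theory enters only in the construction of the transform.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The subject of this paper is the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\dif X_t=(b_1(X_t)+b_2(X_t))\,\dif t+\sigma(X_t)\,\dif W_t
\end{equation}
on $\R^d$, driven by a standard $d$-dimensional Brownian motion $W$. Here $b_2$ is Lipschitz and dissipative, $\sigma$ is Lipschitz, bounded and uniformly elliptic, and the singular part $b_1$ is bounded; see Assumption \ref{assump}. The problem is to approximate the ergodic measure $\mu$ of \eqref{e:SDE}.

For regular coefficients, long-time error bounds for the Euler-Maruyama (EM) scheme can be found in Durmus and Moulines \cite{DM} and in Pag\`es and Panloup \cite{PP}. Li, Wang and Xu \cite{LWX} treat $\alpha$-H\"older drifts with additive noise and decreasing steps, and obtain the order $\alpha/2$. For rougher drifts one can first remove $b_1$ by a change of variables $\Phi$. This device is due to Zvonkin \cite{Zv}, and Xie and Zhang \cite{XZ} showed that it preserves dissipativity.

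Jin, Wang, Xu and Zhang \cite{JWXZ} apply the EM scheme with step $\eta$ to $\Phi(X_t)$ and map the result back by $\Phi^{-1}$. Their main theorem \cite[Theorem 2.4]{JWXZ} bounds the Wasserstein-1 error by $C\eta^{\gamma/2}$, for any $\gamma\in(0,1)$, when $b_1\in\mathbb{L}^\infty\cap\mathbb{L}^1$, and by $C\eta^{1/2}|\log\eta|$ when $b_1\in\mathcal{C}_b^\alpha$. It also gives a number of steps sufficient for a prescribed accuracy. Their proof uses exponential ergodicity theorems for the diffusion and for the chain, followed by weighted H\"older and log-Lipschitz estimates for the Hessian of the solution of a Poisson equation.

We replace these steps by one pointwise inequality, Proposition \ref{pro:key}, which covers both cases and is proved by calculus. The resulting Theorem \ref{thm:main} contains their theorem and dispenses with the $\mathbb{L}^1$ condition and the logarithm. The argument runs as follows. The transformed diffusion and the scheme share their noise while they are within distance $\sqrt\eta$. Beyond distance $2\sqrt\eta$, one component of the noise of the scheme is replaced by an independent one. We follow the pair through the function
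\[
\big(1-e^{-A|x-y|}\big)\big(M+e^{\kappa(1+|x|^2+|y|^2)}\big),
\]
cut off near the diagonal. Up to a discretization error, this function has a negative drift. On bounded sets this comes from the concavity of the first factor, and far away it comes from the second factor. It\^o's formula then gives the theorem.

The tools have a long history. Our coupling is a variant of the reflection coupling of Lindvall and Rogers \cite{LR}; see Priola and Wang \cite{PW} for irregular coefficients. We take from Eberle \cite{Eb} the use of a concave distance together with synchronous coupling near the diagonal. The product of a distance and a Lyapunov weight comes from Hairer, Mattingly and Scheutzow \cite{HMS} and Eberle, Guillin and Zimmer \cite{EGZ}. Smoothing the distance at a scale tied to the step is familiar from Gy\"ongy and R\'asonyi \cite{GR}. The closest argument is that of Suzuki \cite[Proposition 5.1]{Su}, who couples a Langevin diffusion with its EM scheme in the distance of \cite{EGZ} and obtains the order $1/2$ for additive noise and a dissipative Lipschitz drift. Related couplings appear in \cite{BH,HL}. The additional difficulty here is that the transformed diffusion matrix is in general only H\"older continuous, while the local H\"older constant of the transformed drift may grow linearly. The Gaussian weight and the choice of $A$ and $M$ deal with this.

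Section \ref{sec:main} states the assumptions, the scheme and the theorem. Section \ref{sec:reg} records the regularity of the transform and the moment bounds. Section \ref{sec:proof} builds the coupling and deduces the theorem from Proposition \ref{pro:key}, which is proved in Section \ref{sec:key}. The moment bounds are checked in Appendix \ref{app}.

We use the following notation. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Hilbert-Schmidt product and norm, and ${}^\top$ is transposition. The space $\mathcal{C}_b^\alpha$ consists of the bounded $\alpha$-H\"older functions, $\mathbb{W}^{2,p}$ is the Sobolev space, and $B_R$ is the ball of radius $R$ about the origin. The law of $\xi$ is $\cL(\xi)$, and $\nu(h)=\int h\,\dif\nu$. The Wasserstein-1 distance is
\[
d_W(\nu_1,\nu_2)=\sup\{\nu_1(h)-\nu_2(h): h\text{ is $1$-Lipschitz}\},
\]
so that $d_W(\cL(\xi),\cL(\zeta))\le\E|\xi-\zeta|$. We write $\nu\circ\Phi$ for the image of $\nu$ under $\Phi^{-1}$, and $\asymp$ for equality up to positive constant factors. The constant $C$ may change from line to line, but never depends on the step size, the time or the initial values.

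\section{Main results}\label{sec:main}

\begin{assumption}\label{assump}
{\bf (A1)} There are $\theta_1,\theta_2,\theta_3>0$ such that, for all $x,y\in\R^d$,
\[
\langle x,b_2(x)\rangle\le-\theta_1|x|^2+\theta_2,\qquad |b_2(x)-b_2(y)|\le\theta_3|x-y|.
\]
For $b_1$ we distinguish two cases.

{\bf Case 1:} $b_1$ is bounded and Borel measurable.

{\bf Case 2:} $b_1\in\mathcal{C}_b^\alpha(\R^d)$ for some $\alpha\in(0,1)$.

\noindent{\bf (A2)} $\sigma$ is Lipschitz, and $\lambda_\sigma\Id\le\sigma\sigma^\top\le\lambda_\sigma^{-1}\Id$ for some $\lambda_\sigma\in(0,1)$.
\end{assumption}

An SDE with a continuous, bounded, uniformly elliptic diffusion matrix and a measurable drift of linear growth has a weak solution for every initial law. The solution is unique in law and is a Markov process whose semigroup preserves bounded continuous functions, that is, it is Feller \cite[Theorem 7.2.1 and Chapter 10]{SV}. This applies to \eqref{e:SDE}.

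\subsection{Zvonkin's transform}
Put $\cA=\frac12\langle\sigma\sigma^\top,\nabla^2\rangle+\langle b_1,\nabla\rangle$. For $\lambda\ge1$, let $u:\R^d\to\R^d$ be the bounded solution of the componentwise equation
\begin{equation}\label{e:pde}
\lambda u-\cA u=b_1,
\end{equation}
given by Lemma \ref{lem:u}. By that lemma, for all large $\lambda$ the Lipschitz constant $\ell$ of $u$ satisfies
\begin{equation}\label{e:lambda}
\ell<\min\{1,\theta_1/\theta_3\}.
\end{equation}
Fix any $\lambda\ge1$ with this property and set $\Phi(x)=x+u(x)$. This is the transform used in \cite{JWXZ}. Since $\ell<1$, it is a bi-Lipschitz bijection of $\R^d$.

It\^o's formula holds for functions in $\mathbb{W}^{2,p}_{\rm loc}$, $p>d$, along uniformly elliptic diffusions with locally bounded coefficients \cite[Theorem 2.10.1]{Kr}. Hence, by \eqref{e:pde}, the Feller process $Y_t=\Phi(X_t)$ solves
\begin{equation}\label{e:Y}
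\dif Y_t=\hb(Y_t)\,\dif t+\hs(Y_t)\,\dif W_t,
\end{equation}
where
\[
\hb=(\lambda u+\nabla\Phi\,b_2)\circ\Phi^{-1},\qquad \hs=(\nabla\Phi\,\sigma)\circ\Phi^{-1}.
\]
A probability measure $\nu$ is invariant for $Y$ exactly when $\nu\circ\Phi$ is invariant for $X$.

\subsection{EM scheme and main results}
Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, independent of $Z_0$. The scheme is the Markov chain
\begin{equation}\label{e:EM}
Z_{k+1}=Z_k+\eta\,\hb(Z_k)+\sqrt\eta\,\hs(Z_k)\xi_{k+1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{assump} and \eqref{e:lambda} hold. Then \eqref{e:SDE} has a unique invariant probability measure $\mu$. There is $\eta_0\in(0,\frac12]$ such that, for $0<\eta\le\eta_0$, the chain \eqref{e:EM} has a unique invariant probability measure $\hmu_\eta$, and the following statements hold.

(i) In {\bf Case 1}, for every $\gamma\in(0,1)$ there are $c,C>0$, independent of $\eta$, $k$ and $Z_0$, such that
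\begin{align}
d_W(\mu,\hmu_\eta\circ\Phi)&\le C\eta^{\gamma/2},\label{e:main1}\\
d_W\big(\cL(\Phi^{-1}(Z_k)),\mu\big)&\le C(1+\E|Z_0|)e^{-ck\eta}+C\eta^{\gamma/2}.\label{e:main2}
\end{align}
For a given initial law with $\E|Z_0|<\infty$ and any $\varepsilon\in(0,\frac12]$, the distance in \eqref{e:main2} is at most $\varepsilon$ for suitable $\eta\asymp\varepsilon^{2/\gamma}$ and $k\asymp\varepsilon^{-2/\gamma}|\log\varepsilon|$.

(ii) In {\bf Case 2}, all of (i) holds with $\gamma=1$. The accuracy $\varepsilon$ is also reached for suitable $\eta\asymp\varepsilon^{8/3}$ and $k\asymp\varepsilon^{-8/3}|\log\varepsilon|$.
\end{theorem}

\begin{remark}
The statement in \cite{JWXZ} leaves implicit that $\eta$ is small and that the number of steps depends on $Z_0$. Both are necessary. Take $b_1=0$, $b_2(x)=-x$ and $\sigma=\Id$. Then the chain has no invariant probability measure for $\eta\ge2$, and for $Z_0=z$ the distance in \eqref{e:main2} is at least $|1-\eta|^k|z|$.
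\end{remark}

\section{Regularity of Zvonkin's transform and invariant measures}\label{sec:reg}

The lemmas of this section are standard; compare \cite{XZ} and \cite[Section 3 and Appendix A]{JWXZ}. We prove them so that the argument depends on neither paper.

\subsection{Regularity of Zvonkin's transform}
We need four facts from Gilbarg and Trudinger \cite{GT}. Let $\cP=\langle a,\nabla^2\rangle+\langle b,\nabla\rangle-\lambda$, with $a$ Lipschitz, bounded and uniformly elliptic, $b$ bounded and $\lambda\ge0$. Let $B'$ be a ball, $B$ a larger concentric ball, and $d<p<\infty$.
\begin{itemize}
\item[(E1)] For $h\in\mathbb{L}^p(B)$, the equation $\cP v=h$ has a unique solution $v\in\mathbb{W}^{2,p}(B)$ vanishing on $\partial B$ (Theorem 9.15).
\item[(E2)] If $v\in\mathbb{W}^{2,p}(B)$, $\cP v\ge0$ in $B$ and $v\le0$ on $\partial B$, then $v\le0$ (Theorem 9.1).
\item[(E3)] If $v\in\mathbb{W}^{2,p}(B)$, then $\|v\|_{\mathbb{W}^{2,p}(B')}\le C(\|v\|_{\mathbb{L}^\infty(B)}+\|\cP v\|_{\mathbb{L}^\infty(B)})$ (Theorem 9.11).
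\item[(E4)] If also $b,\cP v\in\mathcal{C}_b^\alpha(B)$, then $\|\nabla^2v\|_{\mathbb{L}^\infty(B')}\le C(\|v\|_{\mathbb{L}^\infty(B)}+\|\cP v\|_{\mathcal{C}_b^\alpha(B)})$ (Theorems 9.19 and 6.2).
\end{itemize}
The constants depend only on $d,p,\alpha$, the radii and the bounds on the coefficients.

\begin{lemma}\label{lem:u}
Let Assumption \ref{assump} hold, $\lambda\ge1$ and $d<p<\infty$. Equation \eqref{e:pde} has a unique bounded solution $u\in\mathbb{W}^{2,p}_{\rm loc}$, the same for all $p$. It satisfies $\|\nabla u\|_\infty\le C\lambda^{-1/2}$ with $C$ independent of $\lambda$. Moreover, $\nabla u$ is H\"older continuous of every order less than $1$, and is Lipschitz in Case 2.
\end{lemma}

\begin{proof}
We argue componentwise. By (E1) and (E2), equation \eqref{e:pde} has a solution on $B_j$ with zero boundary values, independent of $p$ and bounded by $\|b_1\|_\infty/\lambda$. By (E3), a subsequence converges as $j\to\infty$, weakly in every $\mathbb{W}^{2,p}_{\rm loc}$, to a solution $u$ with the same bound. For large $N$ we have $(\lambda-\cA)(N+|x|^2)\ge0$. So (E2) on large balls bounds the difference of two bounded solutions by $\varepsilon(N+|x|^2)$ for every $\varepsilon>0$. This proves uniqueness.

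Fix $x$. The function $v(y)=\lambda u(x+y/\sqrt\lambda)$ is bounded by $\|b_1\|_\infty$ and solves
\[
v-\tfrac12\langle\sigma\sigma^\top,\nabla^2v\rangle-\lambda^{-1/2}\langle b_1,\nabla v\rangle=b_1,
\]
with $\sigma$ and $b_1$ evaluated at $x+y/\sqrt\lambda$. By (E3) and Morrey's embedding, $v$ is bounded in $\mathcal{C}^{1,1-d/p}(B_1)$, uniformly in $x$ and $\lambda\ge1$. This gives the gradient bound and the H\"older continuity. In Case 2, (E4) on unit balls shows that $\nabla^2u$ is bounded.
\end{proof}

From now on $\gamma\in(0,1)$ is arbitrary in Case 1, and $\gamma=1$ in Case 2. We put
\[
\beta=\frac{1+\gamma}{2}\in(\tfrac12,1],\qquad\omega(r)=\min\{r^\beta,1\}.
\]
The next lemma contains all that we shall use about the coefficients, so the two cases need no further distinction.

\begin{lemma}\label{lem:coef}
Under Assumption \ref{assump} and \eqref{e:lambda}, there are $\theta,K>0$ independent of $\gamma$, and $C>0$, such that for all $x,y\in\R^d$
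\begin{gather}
\langle x,\hb(x)\rangle\le K-\theta|x|^2,\qquad|\hb(x)|\le K(1+|x|),\qquad K^{-1}\Id\le\hs\hs^\top\le K\Id,\label{e:H1}\\
\begin{aligned}
|\hb(x)-\hb(y)|&\le C(1+|x|+|y|)\,\omega(|x-y|),\\
\|\hs(x)-\hs(y)\|&\le C\,\omega(|x-y|).
\end{aligned}\label{e:H2}
\end{gather}
\end{lemma}

\begin{proof}
Since $u$ is bounded,
\[
\langle\Phi(x),\hb(\Phi(x))\rangle=\langle x+u,\lambda u+b_2+\nabla u\,b_2\rangle\le-(\theta_1-\ell\theta_3)|x|^2+C(1+|x|).
\]
Also, $\Phi(x)-x$ is bounded and the singular values of $\nabla\Phi$ lie in $[1-\ell,1+\ell]$. This proves \eqref{e:H1}. The functions $u$, $\nabla\Phi$ and $\sigma$ are bounded and have modulus of continuity $C\omega$, while $b_2$ and $\Phi^{-1}$ are Lipschitz. This gives \eqref{e:H2} for $|x-y|\le1$. For $|x-y|>1$ it follows from \eqref{e:H1}.
\end{proof}

\subsection{Moments and invariant measures}
Given a Brownian motion $\tW$ independent of $Z_0$, interpolate the scheme by
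\begin{equation}\label{e:interp}
\dif\tZ_t=\hb(\bZ_t)\,\dif t+\hs(\bZ_t)\,\dif\tW_t,\qquad\bZ_t=\tZ_{\eta\lfloor t/\eta\rfloor},\qquad\tZ_0=Z_0.
\end{equation}
The law of $\tZ$ does not depend on the choice of $\tW$, and $(\tZ_{k\eta})_{k\ge0}$ has the law of $(Z_k)_{k\ge0}$. Put
\[
U(x)=e^{c_0|x|^2},\qquad c_0=\frac{\theta}{4K},\qquad\eta_0=\min\Big\{\frac12,\frac1\theta,\frac{\theta}{2K^2}\Big\}.
\]

\begin{lemma}\label{lem:mom}
For $0<\eta\le\eta_0$ and $t\ge0$,
\begin{equation}\label{e:mom}
\E U(Y_t)\le C+\E U(Y_0),\qquad\log\E U(\tZ_t)\le C+e^{-\theta t/2}\log\E U(Z_0).
\end{equation}
The process $Y$ has an invariant probability measure $\hmu$ with $\hmu(U)\le C$. The chain has exactly one invariant probability measure $\hmu_\eta$, and $\hmu_\eta(U)\le C$.
\end{lemma}

The proof is in Appendix \ref{app}. Convergence to equilibrium and the uniqueness of $\hmu$ will come out of the coupling.

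\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The coupling}
Let $\delta=\sqrt\eta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Below, $x,y,w$ stand for the values of $Y_t,\tZ_t,\bZ_t$. Define
\[
r=|x-y|,\qquad v=\frac{x-y}{r},\qquad n=\frac{\hs(w)^{-1}v}{|\hs(w)^{-1}v|},\qquad\varphi=\frac\pi2\,\chi\Big(\frac{r}{2\delta}\Big).
\]
Thus $\varphi=0$ for $r\le\delta$ and $\varphi=\pi/2$ for $r\ge2\delta$. Consider the $d\times(d+1)$ matrix
\[
O(x,y,w)=\big(H,\ (\sin\varphi)\,n\big),\qquad H=\Id-(1-\cos\varphi)\,nn^\top,
\]
with $O=(\Id,0)$ when $r=0$. Since $H^2=\Id-(\sin\varphi)^2nn^\top$, we have $OO^\top=\Id$.

Take a solution $Y=\Phi(X)$ of \eqref{e:Y}. Enlarge the probability space by an independent initial value $Z_0$ and an independent scalar Brownian motion $W^0$, and let $\mathbf{W}=(W,W^0)$. Solve \eqref{e:interp} with
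\[
\dif\tW_t=O(Y_t,\tZ_t,\bZ_t)\,\dif\mathbf{W}_t.
\]
The matrix $O$ is bounded and Lipschitz in $y$, uniformly in $x$ and $w$. So this equation for $\tZ$ has a unique adapted solution, constructed successively on the intervals $[k\eta,(k+1)\eta]$. By L\'evy's characterization $\tW$ is a Brownian motion. Hence $\tZ$ is the interpolated scheme.

The noise terms of $Y$ and $\tZ$ are $S\,\dif\mathbf{W}$ and $T\,\dif\mathbf{W}$, where
\[
S=(\hs(x),0),\qquad T=\hs(w)\,O(x,y,w).
\]
For smooth $F(x,y)$, the drift of $F(Y_t,\tZ_t)$ is therefore $\cG F(Y_t,\tZ_t,\bZ_t)$, with
\[
\cG F=\langle\hb(x),\nabla_xF\rangle+\langle\hb(w),\nabla_yF\rangle+\tfrac12\langle\Sigma\Sigma^\top,\nabla^2F\rangle,\qquad\Sigma=\begin{pmatrix}S\\T\end{pmatrix}.
\]

\subsection{Proof of Theorem \ref{thm:main} (i) and (ii)}
Both parts rest on the following inequality, proved in Section \ref{sec:key}.

\begin{proposition}\label{pro:key}
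Assume \eqref{e:H1} and \eqref{e:H2}. There are $c_1,C>0$ such that, for each $\delta\in(0,1]$, some smooth $F:\R^d\times\R^d\to[0,\infty)$ satisfies, for all $x,y,w$,
\begin{gather}
|x-y|\le\delta+CF(x,y),\qquad F(x,y)\le C\big(U(x)+U(y)\big),\label{e:Fsize}\\
\cG F\le-c_1F+C\,\frac{(\delta+|y-w|)^{2\beta}}{\delta}\,\big(U(x)+U(y)+U(w)\big)^{1/2}.\label{e:Fdrift}
\end{gather}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a bound uniform in time.} Suppose $\E U(Y_0)+\E U(Z_0)\le m$, and let $C_m$ denote constants that may also depend on $m$. By \eqref{e:mom}, the expectations of $U(Y_t)$, $U(\tZ_t)$ and $U(\bZ_t)$ are at most $C_m$. With \eqref{e:interp} and \eqref{e:H1}, this gives $\E(\delta+|\tZ_t-\bZ_t|)^4\le C_m\delta^4$. By the Cauchy-Schwarz and Jensen inequalities, the last term of \eqref{e:Fdrift}, evaluated at $(Y_t,\tZ_t,\bZ_t)$, has expectation at most $C_m\delta^{2\beta-1}=C_m\eta^{\gamma/2}$.

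Apply It\^o's formula to the nonnegative process $e^{c_1t}F(Y_t,\tZ_t)$. Localization and Fatou's lemma give
\[
\E F(Y_t,\tZ_t)\le e^{-c_1t}\,\E F(Y_0,Z_0)+C_m\eta^{\gamma/2}.
\]
Since $\delta\le\eta^{\gamma/2}$, it follows from \eqref{e:Fsize} that
\begin{equation}\label{e:unif}
d_W\big(\cL(Y_t),\cL(\tZ_t)\big)\le C_m\big(e^{-c_1t}+\eta^{\gamma/2}\big),\qquad t\ge0.
\end{equation}

\emph{Step 2: the invariant measures.} Use \eqref{e:unif} with $Z_0=0$, once for $Y_0=y$ and once for $Y_0\sim\hmu$. By the triangle inequality, and letting $\eta\to0$, the law of $Y_t$ started from any $y$ converges to $\hmu$. So $\hmu$ is the only invariant probability measure of $Y$, and $\mu=\hmu\circ\Phi$ is the only one of $X$.

Now take $Y_0\sim\hmu$, $Z_0\sim\hmu_\eta$ and $t=k\eta\to\infty$ in \eqref{e:unif}. This gives $d_W(\hmu,\hmu_\eta)\le C\eta^{\gamma/2}$. Since $\Phi^{-1}$ is Lipschitz, \eqref{e:main1} follows.

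\emph{Step 3: dependence on the initial value.} Let $Z_0=z$ and $t=k\eta$. If $|z|\le e^{\theta t/8}$, then \eqref{e:mom} gives $\E U(Z_j)\le C$ for $j=\lceil k/2\rceil$. Applying \eqref{e:unif} with the initial laws $\hmu$ and $\cL(Z_j)$, at time $(k-j)\eta\ge t/2-1$, we get
\[
d_W(\cL(Z_k),\hmu)\le C\big(e^{-c_1t/2}+\eta^{\gamma/2}\big).
\]
If $|z|>e^{\theta t/8}$, then \eqref{e:mom} and Jensen's inequality $c_0(\E|Z_k|)^2\le\log\E U(Z_k)$ give
\[
d_W(\cL(Z_k),\hmu)\le\E|Z_k|+\hmu(|\cdot|)\le C+|z|e^{-\theta t/4}\le C|z|e^{-\theta t/8}.
\]
Integrating over the law of $Z_0$ and applying $\Phi^{-1}$ proves \eqref{e:main2}.

Finally, let $q\ge2/\gamma$, $0<a\le\eta_0$, $\eta=a\varepsilon^q$ and $k=\lceil|\log\varepsilon|/(a\eta)\rceil$. The right side of \eqref{e:main2} is at most $C(1+\E|Z_0|)\varepsilon^{c/a}+Ca^{\gamma/2}\varepsilon$. If $a$ is small enough, this is at most $\varepsilon$ for all $\varepsilon\in(0,\frac12]$. The choice $q=2/\gamma$, and in Case 2 also $q=8/3$, gives the remaining assertions.
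\end{proof}

\section{Proof of Proposition \ref{pro:key}}\label{sec:key}

Let $\kappa=c_0/12$, $\rho=(1+|x|^2+|y|^2)^{1/2}$ and $V=e^{\kappa\rho^2}$. For constants $A,M>0$, chosen in Step 4 independently of $\delta$, set
\[
f(r)=1-e^{-Ar},\qquad g(z)=\chi(|z|/\delta)f(|z|),\qquad F(x,y)=g(x-y)\,(M+V).
\]
In this section $C$ is independent of $A$, $M$ and $\delta$, while $C'$ may depend on $A$ and $M$ but not on $\delta$. We shall use
\begin{equation}\label{e:elem}
f''=-Af',\qquad rf'(r)\le f(r)\le1,\qquad r\le2\rho\,\omega(r),\qquad\omega(r)\le\sqrt r.
\end{equation}
The bounds \eqref{e:Fsize} follow from $r\le2\rho\min\{r,1\}\le C'Vf(r)$ and $F\le(M+1)V$.

All errors will be measured by
\[
\cR=(\rho+|w|)^2\,V\,\frac{s^{2\beta}}{\delta},\qquad s=\delta+|y-w|.
\]
Note that $\delta\le s^\beta\le s^{2\beta}/\delta$. By the choice of $\kappa$,
\[
(\rho+|w|)^2V\le C\big(U(x)U(y)U(w)\big)^{1/6}\le C\big(U(x)+U(y)+U(w)\big)^{1/2}.
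\]
It therefore suffices to prove
\begin{equation}\label{e:goal}
\cG F\le-\frac{F}{M+1}+C'\cR.
\end{equation}

\emph{Step 1: the product rule.} Write $D=S-T$ and $\Delta=\hs(x)-\hs(w)$. Then
\begin{equation}\label{e:prod}
\cG F=(M+V)\Big[\langle\hb(x)-\hb(w),\nabla g\rangle+\tfrac12\langle DD^\top,\nabla^2g\rangle\Big]+g\,\cG V+\Gamma,
\end{equation}
where $\Gamma=2\kappa V\langle\nabla g,D(S^\top x+T^\top y)\rangle$. We bound the Hessian term, $\cG V$ and $\Gamma$ in turn.

For $r\le\delta$ we have $D=(\Delta,0)$. Let $r\ge\delta$. By the definition of $n$ and \eqref{e:H1}, $\hs(w)n=\tau v$ with $\tau^2\ge1/K$. Hence
\[
D=(\Delta,0)+\tau v\,\big((1-\cos\varphi)n^\top,\ -\sin\varphi\big).
\]
The projection $\Id-vv^\top$ annihilates the second summand, and the last coordinate of $D^\top v$ is $-\tau\sin\varphi$. Since $\nabla^2g=f''vv^\top+r^{-1}f'(\Id-vv^\top)$, we obtain
\begin{equation}\label{e:hess}
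\langle DD^\top,\nabla^2g\rangle\le f'(r)\Big(\frac{\|\Delta\|^2}{r}-\frac AK\sin^2\varphi\Big),\qquad r\ge\delta.
\end{equation}

Next, $SS^\top=\hs\hs^\top(x)$ and $TT^\top=\hs\hs^\top(w)$, so $|S^\top x+T^\top y|^2\le2K\rho^2$. By \eqref{e:H1} and $4\kappa K\le\theta$,
\begin{equation}\label{e:GV}
\begin{aligned}
\frac{\cG V}{V}&=2\kappa\langle x,\hb(x)\rangle+2\kappa\langle y,\hb(w)\rangle+\kappa\|\Sigma\|^2+2\kappa^2|S^\top x+T^\top y|^2\\
&\le C-\kappa\theta\rho^2+C\rho\,|\hb(w)-\hb(y)|.
\end{aligned}
\end{equation}

For $\Gamma$, write
\[
D(S^\top x+T^\top y)=DS^\top(x-y)+(SS^\top-TT^\top)y+(ST^\top-TS^\top)y.
\]
Here $\|SS^\top-TT^\top\|\le C\|\Delta\|$. The same bound holds for $ST^\top-TS^\top$, because $ST^\top=\hs(x)H\hs(w)^\top$ is within $C\|\Delta\|$ of the symmetric matrix $\hs(w)H\hs(w)^\top$. Thus
\begin{equation}\label{e:Gamma}
|\Gamma|\le CV|\nabla g|\,(r+\rho\|\Delta\|).
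\end{equation}

\emph{Step 2: the region $r\le2\delta$.} Here $g\le C'\delta$, $|\nabla g|\le C'$ and $\|\nabla^2g\|\le C'/\delta$. Using $D=(\Delta,0)$ for $r\le\delta$ and \eqref{e:hess} otherwise, we get $\langle DD^\top,\nabla^2g\rangle\le C'\|\Delta\|^2/\delta$. Since $|x-w|\le2s$, \eqref{e:H2} gives
\[
\|\Delta\|\le Cs^\beta,\qquad|\hb(x)-\hb(w)|\le C(\rho+|w|)s^\beta,\qquad|\hb(w)-\hb(y)|\le C(\rho+|w|).
\]
With \eqref{e:GV} and \eqref{e:Gamma}, each term of \eqref{e:prod} is at most $C'\cR$. So is $F\le C'\delta V$. This proves \eqref{e:goal} in this region, for any $A$ and $M$.

\emph{Step 3: the region $r>2\delta$.} Now $g=f(r)$, $|\nabla g|=f'(r)\le A$ and $\sin\varphi=1$. Comparing $x$ with $y$ and then $y$ with $w$ in \eqref{e:H2}, we have
\begin{gather*}
\|\Delta\|\le C\omega(r)+Cs^\beta,\\
|\hb(x)-\hb(y)|\le C\rho\,\omega(r),\qquad|\hb(y)-\hb(w)|\le C(\rho+|w|)s^\beta.
\end{gather*}
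Insert these bounds into \eqref{e:prod}--\eqref{e:Gamma}. The terms containing $s$ add up to at most $C'\cR$. For the others, use $\omega(r)^2/r\le1$ and $r\le2\rho\,\omega(r)$ from \eqref{e:elem}. We find
\begin{equation}\label{e:far}
\cG F\le(M+V)f'\Big[K_1+K_1\rho\,\omega(r)-\frac{A}{2K}\Big]+fV\big(K_1-\kappa\theta\rho^2\big)+C'\cR,
\end{equation}
with a constant $K_1>0$ independent of $A$, $M$ and $\delta$.

\emph{Step 4: the choice of $A$ and $M$.} For a level $L\ge1$, put
\[
M=e^{\kappa L^2},\qquad A=2K\Big(1+K_1+K_1L+\frac{K_1^2}{\kappa\theta}\Big).
\]
If $\rho\le L$, then $K_1\rho\,\omega(r)\le K_1L$. If $\rho>L$, then $M+V\le2V$ and
\[
K_1\rho\,\omega(r)\le K_1\rho\sqrt r\le\frac{K_1^2}{\kappa\theta}+\frac{\kappa\theta}{4}\rho^2r.
\]
Since $rf'\le f$, in both cases the first term on the right of \eqref{e:far} is at most $-Mf'+\frac12\kappa\theta\rho^2fV$. Therefore
\begin{equation}\label{e:last}
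\cG F+fV\le-Mf'+fV\big(K_1+1-\tfrac12\kappa\theta\rho^2\big)+C'\cR.
\end{equation}
Define $\rho_0>0$ by $\frac12\kappa\theta\rho_0^2=K_1+1$; it does not depend on $L$. For $\rho\ge\rho_0$, the middle term on the right of \eqref{e:last} is nonpositive. For $\rho<\rho_0$ it is at most $(K_1+1)e^{\kappa\rho_0^2}$, while $r\le2\rho_0$ gives
\[
Mf'(r)\ge A\exp(\kappa L^2-2A\rho_0).
\]
As $A$ grows only linearly in $L$, this lower bound tends to infinity with $L$. Fix $L$ so large that it exceeds $(K_1+1)e^{\kappa\rho_0^2}$. Then $\cG F\le-fV+C'\cR$ whenever $r>2\delta$. Since $F\le(M+1)fV$, this gives \eqref{e:goal} and proves the proposition. \qed

\appendix
\section{Moments and invariant measures}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
By \eqref{e:H1}, the generator of $Y$ applied to $U$ equals
\[
U\big(2c_0\langle x,\hb\rangle+c_0\|\hs\|^2+2c_0^2|\hs^\top x|^2\big)\le U\,(C-c_0\theta|x|^2)\le C-U.
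\]
It\^o's formula for $e^tU(Y_t)$ and Fatou's lemma give the first bound in \eqref{e:mom}.

For the second, let $0\le h\le\eta$. By \eqref{e:H1} and the choice of $\eta_0$,
\[
|w+h\hb(w)|^2\le(1-\theta h)|w|^2+Ch\le(1-\theta h/2)^2|w|^2+Ch.
\]
A real Gaussian variable $\zeta$ with mean $m$ and variance $a<1/(2c_0)$ satisfies
\[
\E e^{c_0\zeta^2}=(1-2c_0a)^{-1/2}\exp\Big(\frac{c_0m^2}{1-2c_0a}\Big).
\]
Apply this along the eigenvectors of $h\hs\hs^\top(w)$, whose eigenvalues $a$ satisfy $2c_0a\le\theta h/2\le1/2$. We get
\[
\E U\big(w+h\hb(w)+\sqrt h\,\hs(w)\xi_1\big)\le e^{C_0h}\,U(w)^{1-\theta h/2}
\]
for a constant $C_0$. By Jensen's inequality, $\psi(t)=\log\E U(\tZ_t)-2C_0/\theta$ then satisfies $\psi(k\eta+h)\le(1-\theta h/2)\psi(k\eta)$. Iteration gives the second bound in \eqref{e:mom}.

Both $Y$ and the chain are Feller. Start them at $0$. By \eqref{e:mom}, the time averages of their laws are tight. Any limit point is invariant by the Krylov-Bogoliubov argument, and it inherits the bound on the integral of $U$ by lower semicontinuity.

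Finally, the chain has an everywhere positive transition density, so each nonzero finite invariant measure is equivalent to Lebesgue measure. If two invariant probability measures differed, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This is impossible.
\end{proof}

\end{document}
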